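\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\ep}{\varepsilon}
\newcommand{\xb}{\overline{x}}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\zeroeta}{\left]0,\eta\right[}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\begin{document}
\title{\sffamily A short proof of the asymptotic principle for
under-relaxed cycles of nonexpansive operators}
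\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Baillon, Combettes, and Cominetti gave conditions under which the cycles
of an under-relaxed composition of nonexpansive operators tend to a
fixed point of the average operator as the relaxation parameter
vanishes. We derive their convergence theorems from one elementary
estimate. For cycles produced by iteration, we do not compare the
iterates with a continuous trajectory. We observe instead that the map
which sends a starting point to the limit of its iterates is almost
constant along the averaged flow. This also yields a necessary and
sufficient form of their stability condition.
\end{abstract}

\section{Introduction}

A finite family of nonexpansive operators can be applied in turn or
averaged, and the two procedures usually have different fixed points.
This note concerns the way in which under-relaxation reconciles them.
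The setting is that of \cite{BCC}.

\begin{assumption}
\label{h:1}
The operators $T_i\colon D\to D$, where $i\in I=\{1,\ldots,m\}$ and
$m\geq2$, are nonexpansive on a nonempty closed convex subset $D$ of a
real Hilbert space $\HH$. For $\ep\in\zeroun$, we write
\begin{equation}
T=\frac1m\sum_{i\in I}T_i,\qquad
S_i^\ep=(1-\ep)\Id+\ep T_i,\qquad
R^\ep=S_m^\ep\circ\cdots\circ S_1^\ep.
\end{equation}
\end{assumption}

All these operators are nonexpansive and map $D$ to $D$. Each point
$x_m^\ep\in\Fix R^\ep$ generates a \emph{cycle} $(x_i^\ep)_{i\in I}$,
that is, a solution to
\begin{equation}
\label{e:cycle}
(\forall i\in I)\quad x_i^\ep=S_i^\ep x_{i-1}^\ep,
\quad\text{where}\quad x_0^\ep=x_m^\ep.
\end{equation}
Cycles are computed by fixing $y_0^\ep=y_0\in D$ and iterating
\begin{equation}
\label{e:iter}
(\forall k\in\NN)(\forall i\in I)\quad
y^\ep_{km+i}=S_i^\ep y^\ep_{km+i-1}.
\end{equation}

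For projections onto closed convex sets, $\Fix T$ is the set of
least-squares solutions of the feasibility problem, and De Pierro
\cite{DeP} conjectured that the limit cycles of \eqref{e:iter} tend to
such a solution as $\ep\to0$. This holds for affine subspaces of
Euclidean spaces \cite{CEG} and for translates of regular subspaces of
Hilbert spaces \cite{BE}, but it fails for three suitable compact convex
sets in $\mathbb R^3$ \cite{CRW}; see \cite{CZ} for a survey. For general
nonexpansive operators, the asymptotic principle of \cite{BCC} has two
parts: Theorem~2.8 there treats arbitrary bounded families of cycles,
and Theorem~3.4 identifies the limit of the cycles produced by
\eqref{e:iter} with that of the solution to
\begin{equation}
\label{e:flow}
x'(t)=Tx(t)-x(t)\;\;\text{for}\;\;t>0,\qquad x(0)=y_0.
\end{equation}
(Statement numbers refer to the arXiv version of \cite{BCC}.) The first
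part is obtained from an identity satisfied by cycles. The second rests
on a separate recursive expansion of $R^\ep$, a piecewise linear
interpolation of the iterates, a differential inequality comparing the
interpolant with $x$, and a trapping argument. We know of no other proof
in the literature.

We prove both parts, with no additional hypotheses, from a single
estimate. In Section~\ref{s2} it is applied at a fixed point of $R^\ep$.
In Section~\ref{s3} it is applied at $x(t)$ and composed with the limit
map of the iteration. That map is invariant under $R^\ep$, so the
iterates disappear from the argument, and with them the interpolation
and the differential inequality. We also obtain
\cite[Theorem~3.7]{BCC} in a few lines, with a rate of convergence.

The use of \eqref{e:flow} and of an expansion of $R^\ep$ is due to
\cite{BCC}, and the other ingredients have precedents as well. Viewing a
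sweep as a perturbed averaged step is customary for incremental methods
\cite{Bert}, and summing local errors along an exact solution is
standard in numerical analysis \cite{HNW}. Invariant nonexpansive
retractions come from nonlinear ergodic theory \cite{Bail,Taka}.
Applying the limit map of one dynamical system to a nearby one is a
device of Katzenberger \cite{Katz}, who uses the limit map of a flow;
here it is the limit map of the iteration.

\medskip
\noindent{\bfseries Notation.}
We write $\weakly$ for weak convergence, $\to$ for strong convergence,
and $d_C$ for the distance to a set $C$. Cluster points are weak
sequential cluster points as $\ep\to0$. Throughout,
\begin{equation}
h=m\ep,\qquad A_i=\Id-T_i,\qquad A=\Id-T,\qquad
\mu(u)=\max_{i\in I}\|A_iu\|.
\end{equation}
The maps $A_i$, $A$, and $\mu$ are $2$-Lipschitz on $D$, hence bounded on
bounded sets, and $\|Au\|\leq\mu(u)$. Expanding
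$\|Tu-Tv\|^2\leq\|u-v\|^2$ gives
\begin{equation}
\label{e:coco}
(\forall u\in D)(\forall v\in D)\quad
\|Au-Av\|^2\leq2\scal{u-v}{Au-Av}.
\end{equation}

\section{Convergence of bounded families of cycles}
\label{s2}

As in \cite{BCC}, we require that cycles exist and do not all escape to
infinity.

\begin{assumption}
\label{h:2}
For some $\eta\in\left]0,1\right]$, there is a bounded curve
$(z^\ep)_{\ep\in\zeroeta}$ such that $z^\ep\in\Fix R^\ep$ for every
$\ep\in\zeroeta$.
\end{assumption}

The following estimate serves for the whole paper.

\begin{lemma}
\label{l:sweep}
Suppose that Assumption~\ref{h:1} holds. Let $\ep\in\zeroun$, let
$u_0=u\in D$, and set $u_i=S_i^\ep u_{i-1}$ for $i\in I$. Then
\begin{equation}
\label{e:sweep}
(\forall i\in I)\quad\|u_i-u\|\leq i\ep\mu(u),
\qquad\text{and}\qquad
\|R^\ep u-u+hAu\|\leq h^2\mu(u).
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows by induction from
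\[
\|u_i-u\|\leq\|S_i^\ep u_{i-1}-S_i^\ep u\|+\|S_i^\ep u-u\|
\leq\|u_{i-1}-u\|+\ep\mu(u).
\]
Since $u_i-u_{i-1}=-\ep A_iu_{i-1}$, it implies that
\[
\|R^\ep u-u+hAu\|
=\ep\Big\|\sum_{i\in I}(A_iu-A_iu_{i-1})\Big\|
\leq2\ep^2\mu(u)\sum_{i\in I}(i-1)\leq h^2\mu(u).\qedhere
\]
\end{proof}

We can now prove \cite[Theorem~2.8]{BCC}, with a rate added.

\begin{theorem}
\label{t:1}
Suppose that Assumptions~\ref{h:1} and \ref{h:2} hold. Let
$(x_1^\ep,\ldots,x_m^\ep)_{\ep\in\zeroeta}$ be cycles such that
$(x_m^\ep)_{\ep\in\zeroeta}$ is bounded, and set
$\gamma=\sup_{\ep\in\zeroeta}\mu(x_m^\ep)<+\infty$. Then
\begin{equation}
\label{e:rate}
(\forall\ep\in\zeroeta)(\forall i\in I)\quad
\|x_i^\ep-x_m^\ep\|\leq\gamma m\ep
\quad\text{and}\quad\|Ax_m^\ep\|\leq\gamma m\ep.
\end{equation}
In particular, the family of cycles is bounded and
$x_i^\ep-x_{i-1}^\ep\to0$ for every $i\in I$. Furthermore,
$\Fix T\neq\varnothing$, and the cluster points of the family lie in
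$\{(x,\ldots,x)\mid x\in\Fix T\}$. Now assume one of the following.
\begin{enumerate}
\item
\label{t:1i}
For all $x$ and $y$ in $\Fix T$,
$\lim_{\ep\to0}\scal{x_m^\ep}{x-y}$ exists.
\item
\label{t:1ii}
For all $x$ in $\Fix T$, $\lim_{\ep\to0}\|x_m^\ep-x\|$ exists.
\item
\label{t:1iii}
$T$ has exactly one fixed point.
\end{enumerate}
Then the $m$ curves $(x_i^\ep)_{\ep\in\zeroeta}$ converge weakly as
$\ep\to0$ to the same point $\xb\in\Fix T$. The convergence is strong if,
in addition, $A$ is demiregular on $\Fix T$, meaning that every sequence
$(u_n)_{n\in\NN}$ in $D$ which converges weakly to a point of $\Fix T$ and
satisfies $Au_n\to0$ converges strongly.
\end{theorem}
\begin{proof}
For $u=x_m^\ep=R^\ep u$, \eqref{e:sweep} gives \eqref{e:rate}. Hence only
the bounded curve $(x_m^\ep)_{\ep\in\zeroeta}$ needs to be considered. It
has a cluster point. If $u_n=x_m^{\ep_n}\weakly x$ with $\ep_n\to0$, then
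$x\in D$ and $Au_n\to0$, so that \eqref{e:coco} yields
\[
\|Ax\|^2=\lim\|Au_n-Ax\|^2\leq2\lim\scal{u_n-x}{Au_n-Ax}=0.
\]
Thus all cluster points are in $\Fix T$, which is therefore nonempty.

Let $x$ and $y$ be cluster points. Under (\ref{t:1iii}), $x=y$. Under
(\ref{t:1i}), $\scal{x}{x-y}=\scal{y}{x-y}$, and again $x=y$. Condition
(\ref{t:1ii}) implies (\ref{t:1i}), because
$\|x_m^\ep-y\|^2-\|x_m^\ep-x\|^2$ and $2\scal{x_m^\ep}{x-y}$ differ by a
constant. In each case the bounded curve has a single cluster point
$\xb$, so $x_m^\ep\weakly\xb$. As $Ax_m^\ep\to0$, demiregularity turns
this into strong convergence along every sequence $\ep_n\to0$.
\end{proof}

\begin{remark}
Once \eqref{e:rate} is known, the proof above follows the classical
demiclosedness and Opial arguments, as does that in \cite{BCC}. The gain
in this section is that \eqref{e:rate} needs no computation of its own.
\end{remark}

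\section{Convergence of cycles issued from a common starting point}
\label{s3}

Two textbook facts are needed to define the objects of this section. They
play the same role in \cite{BCC}, and neither concerns the limit
$\ep\to0$.
\begin{itemize}
\item
Let $\ep\in\zeroun$ be such that $\Fix R^\ep\neq\varnothing$. Then, for
every $y_0\in D$, the tuples $(y^\ep_{km+1},\ldots,y^\ep_{km+m})$ of
\eqref{e:iter} converge weakly to a cycle as $k\to+\infty$
\cite[Theorem~5.22]{BC}. We call it the \emph{limit cycle} of $y_0$.
\item
For every $y_0\in D$, \eqref{e:flow} has a unique solution
$x\colon\left[0,+\infty\right[\to D$ of class $C^1$
\cite[Theorem~I.1.4]{Brez}.
\end{itemize}

\subsection{The limit map of the iteration}

Under Assumptions~\ref{h:1} and \ref{h:2}, for $\ep\in\zeroeta$ and
$u\in D$, let $Q^\ep u$ be the weak limit of $((R^\ep)^ku)_{k\in\NN}$. The
limit cycle of $y_0$ is thus the cycle with $x_m^\ep=Q^\ep y_0$. By
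definition and by weak lower semicontinuity of the norm,
\begin{equation}
\label{e:Q}
Q^\ep\circ R^\ep=Q^\ep,\qquad
Q^\ep=\Id\;\text{on}\;\Fix R^\ep,\qquad
Q^\ep\;\text{is nonexpansive}.
\end{equation}
For $u\in D$ and $p\in\Fix R^\ep$, we therefore have
$\|Q^\ep u-u\|\leq\|Q^\ep u-Q^\ep p\|+\|p-u\|\leq2\|p-u\|$, whence
\begin{equation}
\label{e:dist}
\|Q^\ep u-u\|\leq2d_{\Fix R^\ep}(u).
\end{equation}

\subsection{Strong convergence under stability at one point}

The hypothesis of \cite[Theorem~3.4]{BCC} is that
$d_{\Fix R^\ep}(z)\to0$ for every $z\in\Fix T$. That theorem is thus
contained in items (\ref{t:2i}) and (\ref{t:2iii}) below.

\begin{theorem}
\label{t:2}
Suppose that Assumptions~\ref{h:1} and \ref{h:2} hold. Let $y_0\in D$ be
such that the solution to \eqref{e:flow} satisfies $x(t)\to\xb$ as
$t\to+\infty$. For $\ep\in\zeroeta$, let $(x_i^\ep)_{i\in I}$ be the limit
cycle of $y_0$. Then the following hold, limits being taken as $\ep\to0$.
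\begin{enumerate}
\item
\label{t:2i}
$\xb\in\Fix T$.
\item
\label{t:2ii}
$Q^\ep y_0-Q^\ep\xb\to0$.
\item
\label{t:2iii}
$x_i^\ep\to\xb$ for every $i\in I$ if and only if
$d_{\Fix R^\ep}(\xb)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(\ref{t:2i}): We have $\xb\in D$, and letting $t\to+\infty$ in
$x(t)-x(t+1)=\int_0^1Ax(t+s)\,ds$ gives $0=A\xb$.

(\ref{t:2ii}): The trajectory is bounded, so
$\gamma=\sup_{t\geq0}\mu(x(t))$ is finite. Since $\|x'\|\leq\gamma$, the
map $t\mapsto Ax(t)$ is $2\gamma$-Lipschitz. Hence, for every $t\geq0$,
\[
\|x(t+h)-x(t)+hAx(t)\|\leq\int_0^h\|Ax(t)-Ax(t+s)\|\,ds\leq\gamma h^2.
\]
By Lemma~\ref{l:sweep}, the same bound holds with $R^\ep x(t)$ in place of
$x(t+h)$. It then follows from \eqref{e:Q} that
\begin{align}
\|Q^\ep x(t+h)-Q^\ep x(t)\|
&=\|Q^\ep x(t+h)-Q^\ep R^\ep x(t)\|\nonumber\\
&\leq\|x(t+h)-R^\ep x(t)\|\leq2\gamma h^2.
\label{e:key}
\end{align}
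Summing over $t=0,h,\ldots,(k-1)h$ and using
$\|Q^\ep x(kh)-Q^\ep\xb\|\leq\|x(kh)-\xb\|$, we get
\begin{equation}
(\forall k\in\NN)\quad
\|Q^\ep y_0-Q^\ep\xb\|\leq2\gamma kh^2+\|x(kh)-\xb\|.
\end{equation}
For $k=\lceil h^{-3/2}\rceil$, we have $kh^2\to0$ and $kh\to+\infty$, so
the right-hand side tends to $0$.

(\ref{t:2iii}): If $d_{\Fix R^\ep}(\xb)\to0$, then (\ref{t:2ii}) and
\eqref{e:dist} give $x_m^\ep=Q^\ep y_0\to\xb$, and \eqref{e:sweep} gives
$\|x_i^\ep-x_m^\ep\|\leq h\mu(x_m^\ep)\to0$. The converse holds because
$x_m^\ep\in\Fix R^\ep$.
\end{proof}

\begin{remark}
Item (\ref{t:2ii}) requires no stability. Whenever the trajectory
converges strongly, it reduces De Pierro's question to the case of a
starting point in $\Fix T$.
\end{remark}

\subsection{A rate under local strong monotonicity}

In \cite{BCC}, the next result (without the rate) is Theorem~3.7. It is
proved there by establishing both the stability condition and the strong
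convergence of the trajectory. Neither step is needed.

\begin{theorem}
\label{t:3}
Suppose that Assumptions~\ref{h:1} and \ref{h:2} hold, and that
$\xb\in\Fix T$, $\alpha>0$, and $\delta>0$ satisfy
\begin{equation}
\label{e:loc}
(\forall v\in D)\quad\|v-\xb\|\leq\delta\quad\Rightarrow\quad
\scal{v-\xb}{Av}\geq\alpha\|v-\xb\|^2.
\end{equation}
Then the limit cycles of any $y_0\in D$ satisfy
$\|x_i^\ep-\xb\|=O(\ep)$ as $\ep\to0$, for every $i\in I$.
\end{theorem}
\begin{proof}
Let $u\in D\smallsetminus\{\xb\}$, and set $e=(u-\xb)/\|u-\xb\|$,
$r=\min\{\delta,\|u-\xb\|\}$, and $v=\xb+re\in D$. Since $u-v$ is a
nonnegative multiple of $e$, \eqref{e:coco} and \eqref{e:loc} give
\[
\|Au\|\geq\scal{e}{Au}\geq\scal{e}{Av}\geq\alpha r.
\]
By \eqref{e:Q}, $\|x_m^\ep-z^\ep\|\leq\|y_0-z^\ep\|$, so
$(x_m^\ep)_{\ep\in\zeroeta}$ is bounded and \eqref{e:rate} applies.
Therefore $\alpha\min\{\delta,\|x_m^\ep-\xb\|\}\leq\gamma m\ep$. As soon as
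$\gamma m\ep<\alpha\delta$, we conclude that
$\|x_i^\ep-\xb\|\leq(1+1/\alpha)\gamma m\ep$.
\end{proof}

\begin{remark}
The cases of De Pierro's conjecture listed in
\cite[Corollaries~3.5 and 3.9, Theorem~3.11]{BCC} are obtained there by
specializing to projection operators the three theorems reproved above.
Those deductions are unchanged, and we do not repeat them.
\end{remark}

\end{document}
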